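# Adaptive Bidding Among Competing Campaigns

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ghosh, Rubinstein, Vassilvitskii and Zinkevich designed a bidding agent that buys a target number of display impressions at a target spend, and asked what happens when several such agents compete. We study $k$ agents with arbitrarily overlapping targeting, each indifferent among the impressions it targets. They bid in $n$ second price auctions. Impression types and bounded outside bids are i.i.d. from an unknown distribution, every type has probability at least $1/m$, and only the winner sees the price.

We give an algorithm which, when all agents run it, reaches an approximate equilibrium. Every agent then has regret $O(k\,m^{1/3}(n\log n)^{2/3})$ against the best set of impressions it could have bought in hindsight. Agents may have any convex Lipschitz losses in quantity and spend, provided that they do not seek to pay more than the mean outside price of a targeted type and have bounded willingness to pay. In particular, if supply suffices, each campaign obtains its target quantity and spends either its target or the least that this quantity could have cost, whichever is larger, up to the same error.

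For budgeted agents whose bids are nearly uniform across types, as ours are, the exponent $2/3$ is optimal. The lower bound holds with two agents, full information and central coordination, although a single budgeted agent can achieve regret $O(\sqrt n)$.

**Categories and Subject Descriptors:** F.2.0 [Analysis of Algorithms and Problem Complexity]; J.4 [Social and Behavioral Sciences]: Economics

**General Terms:** Algorithms, Economics, Theory

**Keywords:** Guaranteed delivery, multi-agent bidding, equilibrium, ascending auctions, censored feedback

## 1. INTRODUCTION

A display advertising campaign specifies an audience, a number $d$ of impressions to be shown to it, and a budget $T$. Ghosh et al. [12] study an agent that runs such a campaign on an exchange. Because price is a signal of quality, their agent tries to exhaust its budget, and when the two targets conflict it favors quantity. They take the highest competing bid to be i.i.d., and single out as the most interesting open direction the analysis of best responses and equilibria when the competitors are themselves bidding agents.

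Competition removes the fixed distribution that the agent was trying to learn. An agent that raises its bid takes impressions from the agents below it and raises the prices paid by the agents above it. Their reactions then spread to other audiences. For bidders with general valuations this feedback is intractable. Standard bidding algorithms can cycle [16], equilibria are PPAD-hard to find [6], and, unless PPAD has randomized polynomial-time algorithms, no efficient pacing dynamics give all bidders small regret [17].

We show that display campaigns escape these barriers. A campaign counts every targeted impression equally, so a single price level describes its demand for additional impressions. The exact level of an agent then has no effect on agents well below it, and the market can be settled from the bottom up. Three difficulties remain. Agents at nearly the same level must divide the supply among themselves. Agents with money to spare must spend it without upsetting the others. Finally, no agent knows the price distribution or the other campaigns.

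We consider the two information settings of [12]. Let

$$\Delta=k\,m^{1/3}(n\ln n)^{2/3},$$

where $k$ is the number of agents, $n$ is the number of auctions, and $1/m$ is a lower bound on the probability of each impression type.

- **Fully Observable Exchange.** All past bids are public. We show that two budgeted agents that bid nearly the same amount on all the types they target cannot both have regret $o(n^{2/3})$, even if one planner controls both (Theorem 5).

- **Partially Observable Exchange.** An agent sees a price only when it pays it. If all agents run our algorithm *Learn-Rehearse-Bid*, each has regret $O(\Delta)$, and after $O(\Delta)$ rounds they play an approximate equilibrium (Theorem 13). The losses must satisfy Definition 1, but we assume no density, no large market, and nothing about how audiences overlap. Budgeted agents bid nearly uniformly, so for them the bounds match up to a logarithmic factor when $k$ and $m$ are fixed.

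For the campaigns of [12] the guarantee is as follows (Theorem 14). Suppose that there is enough supply for all quantity targets, and that no campaign's target price $T/d$ exceeds the mean outside bid on a type it targets. Then every campaign wins $d\pm O(\Delta)$ impressions and spends $\max\{T,\mathrm{MIN}\}\pm O(\Delta)$, where $\mathrm{MIN}$ is the realized cost of its $d$ cheapest opportunities.

Section 2 defines the market. Section 3 proves the lower bound, Section 4 presents and analyzes the algorithm, and Section 5 derives the guarantees for quantity and spend.

**Related work:** Under partial information, the single-agent algorithm of [12] bounds spend from above by a constant factor times the budget plus an error term, and it can underspend. Ghosh et al. [11] and Kinnear et al. [14] compute bids for several contracts centrally from known distributions. A single budgeted bidder facing i.i.d. prices can achieve regret $O(\sqrt n)$ [3, 4].

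When all bidders learn, convergence in second price markets has been proved under strong monotonicity by Balseiro and Gur [3], and under a diagonal dominance condition by Afiouni and Kroer [2]. Such conditions fail when one bidder sets another's price without threatening its wins, which is common in our markets. Gaitonde et al. [9] obtain welfare guarantees without convergence. Fikioris et al. [8] guarantee budget-proportional shares to bidders who all value every auction equally. Huang et al. [13] compute pacing equilibria with a constant number of goods. Yang, Kumar and Kroer [17] show that a fluctuating bid causes regret, and deduce the computational impossibility mentioned above. Our lower bound also exploits the cost of changing one's bid, but it is unconditional.

Our algorithm borrows from ascending auctions for market equilibrium [10], and from the freezing of tight sets by Devanur et al. [7]. Agents take turns by random access, as in ALOHA [1]. They use the outcomes of early auctions as signals, much as players use collisions in multi-player bandits [5].

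## 2. THE MARKET

There are $k\ge2$ agents and $n$ rounds. Round $j$ brings an impression of *type* $\theta_j$ and a highest outside bid $X_j\in[0,1]$. The pairs $(\theta_j,X_j)$ are i.i.d., and each type $\theta$ has probability $\pi_\theta\ge1/m$. The distribution is otherwise arbitrary.

Agent $i$ targets a nonempty set $S_i$ of types. When $\theta_j\in S_i$, it sees the type and bids; a negative bid means abstention. The highest bid wins and pays the second highest. Ties with the outside bid go to the agent, and ties between agents are broken arbitrarily. An agent knows $n$, $k$, $m$, the round number and its own campaign.

Let $Y_{ij}$ be the highest bid in round $j$ other than that of agent $i$. For a set $J$ of rounds targeted by $i$, define the *outcome*

$$o_i(J)=\frac1n\Big(|J|,\ \sum_{j\in J}Y_{ij}\Big),$$

which is the quantity and spend per round. Agent $i$ evaluates outcomes by a loss $\ell_i:\mathbb R^2\to\mathbb R$. Let $\mu_i=\min_{\theta\in S_i}\mathbb E[X\mid\theta]$.

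DEFINITION 1. *The loss $\ell_i$ is **admissible** if it is convex, is 1-Lipschitz in each coordinate, and satisfies*

$$\ell_i(q+a,\,s+a')\ge\ell_i(q,s)\quad\text{whenever } q\ge0,\ s\ge\mu_iq,\ 0\le a\le a'. \tag{1}$$

*The agent is **frugal** if $\ell_i$ is also nondecreasing in $s$.*

Condition (1) concerns an agent already paying at least $\mu_i$ per impression. Such an agent wants neither to waste money nor to buy further impressions at price 1 or more. We have two main examples.

- A *contract* has a target fraction $f_i$ and a target price $t_i\in[0,\mu_i]$, with loss
$$\ell_i(q,s)=(1-t_i)|q-f_i|+|s-t_iq|. \tag{2}$$
In (1) the loss changes by at least $-(1-t_i)a+a'-t_ia\ge0$, so it is admissible. The restriction $t_i\le\mu_i$ is a type-by-type version of the hypothesis $t\le\mathbb E[X]$ in [12].

- A *budgeted agent* has a value $v_i\in[0,1]$, a budget $\beta_in$ and a penalty $K\ge0$ for overspending, with loss
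$$\ell_i(q,s)=\frac{s-v_iq+K(s-\beta_i)^+}{K+1}. \tag{3}$$
This loss is admissible and frugal for every distribution.

DEFINITION 2. *If agent $i$ wins the set $W_i$ of rounds, its **regret** is*

$$R_i=n\Big[\ell_i(o_i(W_i))-\min_J\ell_i(o_i(J))\Big],$$

*where $J$ ranges over all sets of rounds that it targets.*

DEFINITION 3. *A strategy is **$\alpha$-uniform** if in every round, given the history and all coin tosses, the bids it would place on its different types differ by at most $\alpha$.*

The agents of [12] do not distinguish among the impressions they target, and neither do pacing algorithms when values are equal. These strategies are 0-uniform. A small positive $\alpha$ leaves room to break ties.

## 3. FULLY OBSERVABLE EXCHANGE

We first show that competition has a cost even when nothing is hidden. In our construction, one agent needs about $n^{2/3}$ rounds to learn whether its budget binds. The answer matters little to that agent in any one round, but it changes the agent's bid by a constant. That bid is the price paid by a second agent, which must therefore guess at its own best bid in the meantime.

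The following standard fact relates bids to realized wins and losses.

LEMMA 4. *Let $A_j\in\{0,1\}$ be determined before $(\theta_j,X_j)$ is drawn, and let $I_j$ indicate that $(\theta_j,X_j)$ lies in a fixed set of probability $\rho$. With probability at least $1-1/n$,*

$$\rho\sum_jA_j\le2\Big(\sum_jA_jI_j+\ln n\Big).$$

PROOF. Given the past, $\mathbb E[e^{-A_jI_j}]\le e^{-\rho A_j/2}$. Hence $\exp\sum_j(\rho A_j/2-A_jI_j)$ has mean at most 1, and Markov's inequality applies. □

THEOREM 5. *There is a constant $c>0$ such that, for all large $n$, there are two markets with the following property. Both have three equally likely types and the same two budgeted agents. For any $\frac1{40}$-uniform strategies, even if they are centrally coordinated and see all past types and bids, in one of the markets $\max_iR_i\ge c\,n^{2/3}$ with probability at least $1/5$.*

PROOF. Measure money in units of $1/20$, so that an agent's bids in one round differ by at most $1/2$. Agent $u$ targets types 1 and 2, and has value $v_u=7$ and budget $T_u=n/6$. Agent $w$ targets types 2 and 3, and has value $v_w=20$ and budget $T_w=4n$. Both have $K=121$. Up to a constant factor, $n$ times the loss of a set $J$ is

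$$\sum_{j\in J}(Y_{ij}-v_i)+K\Big(\sum_{j\in J}Y_{ij}-T_i\Big)^+,$$

and we measure regret on this scale.

Let $\gamma=n^{-1/3}$. The outside bids are as follows.

- On type 1, the bid is 2 with probability $\gamma$ and 6 with probability $\gamma$. It is 1 with probability $\frac12+\gamma$ in the *tight* market and $\frac12-9\gamma$ in the *slack* market. Otherwise it is 0.
- On type 2, the bid is 0.
- On type 3, the bid is 8 with probability $7/8$ and 12 with probability $1/8$.

Below, a "price-$x$ impression" is one of type 1 or 3 with outside bid $x$.

Let $\tau=\lfloor n^{2/3}/400\rfloor$, and let $E$ be the event that $w$ wins at least half of the price-12 impressions in the first $\tau$ rounds. For large $n$ the Kullback–Leibler divergence between the markets is at most $200\gamma^2$ per round. By Pinsker's inequality, the first $\tau$ rounds are within total variation distance $1/2$. Thus either $E$ fails with probability at least $1/4$ in the tight market, or it holds with probability at least $1/4$ in the slack market.

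Call a run *typical* if the count of every pair (type, outside bid) is within $n^{0.6}$ of its mean, the first $\tau$ rounds contain at least $\tau/25$ price-12 impressions, and the three applications of Lemma 4 below succeed. A run is typical with probability $1-o(1)$.

Put $c'=10^{-5}$ and $R=c'\gamma n$, so that $R<\tau/50$. Consider a typical run in which both regrets are at most $R$. It suffices to show that $E$ holds if the market is tight and fails if it is slack.

*The tight market.* Here the price-1 impressions together cost at least $T_u$. Modify the set won by $u$ as follows. Exchange a price-2 impression for a price-1 impression outside the set if there is one, and otherwise drop it. In the second case the set still costs at least $T_u$. Either step lowers the loss by at least 1, and steps can be repeated, so $u$ wins at most $R$ price-2 impressions.

By Lemma 4 with $\rho=\gamma/3$, the type-1 bid of $u$ is 2 or more in at most $7c'n$ rounds. In all other rounds its type-2 bid is below $2.5$.

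Now take the set won by $w$, remove any impression costing more than 20, and add every missed price-12 impression. The new set costs at most

$$\Big(\frac{2.5}3+140c'+\frac73+\frac12+o(1)\Big)n<T_w.$$

Each added impression therefore gains 8. So $w$ misses at most $R/8$ price-12 impressions, and $E$ holds.

*The slack market.* Suppose that $E$ holds, so that $w$ owns more than $R$ price-12 impressions. Exchanging one for a missed price-8 impression gains at least 4. Hence $w$ misses at most $R/4$ price-8 impressions. By Lemma 4 with $\rho=7/24$, its type-3 bid is below 8 in at most $2R$ rounds. In all other rounds its type-2 bid is at least $7.5$.

Let $H$ be the number of price-6 impressions that $u$ misses, and $H'$ the number of type-2 impressions that it wins. In this market the set of all type-1 impressions is within the budget of $u$. Comparing with that set gives

$$R\ \ge\ H+\tfrac12H'-7.5\cdot2R,$$

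so $H\le16R$ and $H'\le32R$. By Lemma 4 with $\rho=\gamma/3$, the type-1 bid of $u$ is below 6 in at most $100c'n$ rounds.

Therefore $w$ wins all but $100c'n+32R$ of the type-2 impressions at a price of at least $5.5$. Its spend is at least

$$\Big(\frac{5.5}3-550c'+\frac73-o(1)\Big)n\ge4.1\,n.$$

Dropping $\lfloor n/80\rfloor$ price-8 impressions would lower its loss by $\Omega(n)$. This contradicts the bound on its regret. □

## 4. PARTIALLY OBSERVABLE EXCHANGE

We now give an algorithm that attains the rate $n^{2/3}$, up to a logarithmic factor, for any number of agents that see only the prices they pay. Throughout this section all losses are admissible and $n\ge C_0k^3m\ln^2n$, for a large absolute constant $C_0$. Set

$$M=\Big\lfloor\Big(\frac n{k^3m\ln^2n}\Big)^{1/3}\Big\rfloor,\qquad \epsilon=\frac1M,\qquad \sigma=\frac\epsilon k,\qquad h=\frac\sigma M .$$

Thus $\epsilon n=\Theta(\Delta)$, and we may assume $\epsilon\le1/4$.

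*Learn-Rehearse-Bid* has three phases. The agents first sample the outside bids. They then rehearse an ascending auction among themselves, adding 1 to every bid so that outside bidders do not interfere. Finally they bid according to its result. We need four ingredients.

**Turns.** In the first two phases, an *epoch* consists of $\lceil4m\ln n\rceil$ rounds and a *sweep* of $\lceil11k\ln n\rceil$ epochs. In each epoch each agent is independently *awake* with probability $1/k$, in which case it bids 3. The epoch is a *turn* for an awake agent if it wins every impression it targets at a price below 3.

**Tickets.** Agent $i$ has a *level* $p_i$, which starts at 0 and rises in steps of $h$. Let $y_{i\theta}$ be the highest level among the other agents targeting $\theta$, or 0 if there are none. The *record* $z_\theta=\max\{p_i,y_{i\theta}\}$ is the highest level on that type.

An agent that raises the record of $\theta$ to $x$ receives the *ticket* $(\theta,x)$. The ticket is *live* as long as $x>z_\theta-\sigma$. It *covers* the rounds $j$ with $\theta_j=\theta$ and $j\equiv x/h\pmod M$.

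The live tickets of a type are the last $M$ issued, or all of them if fewer have been issued. They cover disjoint sets of rounds, and if $z_\theta\ge\sigma$ they cover every round of that type. A live ticket $(\theta,x)$ held by $i$ satisfies

$$p_i-\sigma<x\le p_i\qquad\text{and}\qquad y_{i\theta}-\sigma<x. \tag{4}$$

**Portfolios.** In the last phase an agent bids its level minus $\sigma$ on rounds that its tickets do not cover. Accordingly, we associate with a live ticket $(\theta,x)$ of agent $i$ the measure on prices

$$A\mapsto\frac1M\Pr\big[\text{the type is }\theta\text{ and }\max\{X,\,y_{i\theta}-\sigma\}\in A\big].$$

If $i$ is frugal, we restrict this measure to $[0,x]$; by (4), this amounts to requiring $X\le x$. The *portfolio* $\nu_i$ is the sum of these measures over the live tickets of $i$. Its total mass $|\nu_i|$ is at most 1.

**The gap.** For $q\ge0$ let

$$\underline\ell_i(q,s)=\min_{s'\ge s}\ell_i(q,s').$$

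This is the loss of an agent that is allowed to discard money. The minimum exists by (1). The function $\underline\ell_i$ is convex, 1-Lipschitz in each coordinate and nondecreasing in $s$, and it equals $\ell_i$ if $i$ is frugal.

A *purchase* from a measure $\nu$ is a measure $\rho\le\nu$ with $|\rho|\le1$. Its outcome is $o(\rho)=(|\rho|,\int y\,d\rho(y))$. With $\delta_p$ denoting a unit mass at $p$, define

$$V_i(\nu)=\min_{\text{purchases }\rho\text{ from }\nu}\underline\ell_i(o(\rho)),\qquad G_i=V_i(\nu_i)-V_i(\nu_i+\delta_{p_i}).$$

The *gap* $G_i\ge0$ is what the agent would gain from unlimited extra supply at its own level. The agent computes estimates $\hat\nu_i$ and $\hat G_i$ by replacing $F_\theta(x)=\Pr[\text{the type is }\theta\text{ and }X\le x]$ with an empirical version $\hat F_\theta$.

---

**Algorithm** *Learn-Rehearse-Bid*$(\ell_i,S_i,n,k,m)$

1. For $400M^2$ sweeps, bid 3 when awake and abstain otherwise.
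2. For $\theta\in S_i$, let $\hat F_\theta(x)$ be the fraction of the rounds in the agent's turns that had type $\theta$ and price at most $x$.
3. $p_i\leftarrow0$.
4. **for** stage $r=1$ to $M+1$ **do**
5. &emsp;**for** each epoch of $2k^2M+1$ sweeps **do**
6. &emsp;&emsp;Bid 3 if awake, and $1+p_i$ otherwise.
7. &emsp;&emsp;**if** the epoch was a turn **then**
8. &emsp;&emsp;&emsp;$y_{i\theta}\leftarrow(\text{price paid on }\theta\ -1)^+$ for each $\theta\in S_i$.
9. &emsp;&emsp;&emsp;**if** $p_i<r\epsilon$ and $\hat G_i>6\epsilon$ **then**
10. &emsp;&emsp;&emsp;&emsp;$p_i\leftarrow p_i+h$.
11. &emsp;&emsp;&emsp;&emsp;Take the ticket $(\theta,p_i)$ for each $\theta\in S_i$ with $p_i>y_{i\theta}$.
12. If not frugal, choose a random bid $B$, supported on $p_i$ and the atoms of $\hat\nu_i$ above $p_i$, that minimizes $\ell_i\big(\mathbb E\,o(\hat\nu_i|_{[0,B]})\big)$.
13. **for** each remaining round **do**
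14. &emsp;**if** a live ticket $(\theta,x)$ of the agent covers it **then** bid $x$ if frugal, and a fresh copy of $B$ otherwise;
15. &emsp;**else** bid $p_i-\sigma$.

---

We call an execution of lines 10–11 a *raise*, and $r\epsilon$ the *cap* of stage $r$. The first two phases take

$$n_0=O(k^3mM^2\ln^2n)=O(\epsilon n)$$

rounds, which is less than $n$ when $C_0$ is large. The only optimization required is the minimization of a convex function over a polygon. By (4), a frugal agent's strategy is $\sigma$-uniform.

Our aim is to show that every final gap is small, and that it is strictly positive for every agent that has raised. A small gap means that the agent has little to gain from other agents' impressions. A positive gap means that it has a use for all of its own tickets, and can reach its best outcome without discarding money.

### 4.1 Measurement Errors

DEFINITION 6. *The first two phases are **regular** if:*

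1. *every type appears in every epoch;*
2. *in every sweep, each agent is the only one awake in some epoch;*
3. *for each agent, $\sum_{\theta\in S_i}\sup_x|\hat F_\theta(x)-F_\theta(x)|\le\epsilon/9$.*

Under the first condition, an awake agent has a turn exactly when no agent sharing a type with it is awake. Simultaneous turns thus involve disjoint sets of types, and we may treat them as consecutive. During a turn, the prices paid in the first phase are the outside bids, and line 8 recovers the true $y_{i\theta}$.

LEMMA 7. *The first two phases are regular with probability $1-O(n^{-2})$.*

PROOF. A given type is absent from a given epoch with probability at most $n^{-4}$. A given agent is the only one awake in an epoch with probability at least $1/(ek)$, so this fails throughout a sweep with probability at most $n^{-4}$. Since $k,m\le n$, union bounds give the first two conditions.

Fix coin tosses satisfying the second condition. Consider the epochs in which $i$ is awake and no agent sharing a type with it is awake. They contain $N\ge1600M^2m\ln n$ i.i.d. rounds, and under the first condition these are the rounds used in line 2.

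Let $N_\theta$ of them have type $\theta$, and let $D_\theta$ be the largest error of the empirical conditional distribution function on that type. Then

$$\sup_x|\hat F_\theta(x)-F_\theta(x)|\le\Big|\frac{N_\theta}N-\pi_\theta\Big|+\frac{N_\theta}ND_\theta .$$

By Hoeffding's inequality and a union bound over sets of types, the first terms sum to at most $\sqrt{8m\ln n/N}$, except with probability $2n^{-4}$. The DKW inequality [15] states that $\Pr[D_\theta>a\mid N_\theta]\le2e^{-2N_\theta a^2}$. So $D_\theta\le\sqrt{2\ln n/N_\theta}$, except with probability $2n^{-4}$ per type. By Cauchy–Schwarz, the second terms then sum to at most $\sqrt{2m\ln n/N}$. The total is at most $\sqrt{18m\ln n/N}\le\epsilon/9$. □

LEMMA 8. *Let $\nu,\nu'$ be measures on $[0,1]$ of mass at most 1 whose distribution functions differ by at most $\eta$, and let $0\le p\le2$. For every $b\ge0$, the outcomes of $\nu|_{[0,b]}$ and $\nu'|_{[0,b]}$ are within $\ell_1$-distance $3\eta$. Moreover,*

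$$|V_i(\nu)-V_i(\nu')|\le3\eta,\qquad|V_i(\nu+\delta_p)-V_i(\nu'+\delta_p)|\le6\eta .$$

PROOF. We may take $b\le1$. The quantities differ by at most $\eta$. The spend equals $b\,\nu[0,b]-\int_0^b\nu[0,y]\,dy$, so the spends differ by at most $2\eta$. The same holds for $[0,b)$.

The cheapest purchase of a given quantity from $\nu$ is a mixture of its restrictions to $[0,b)$ and $[0,b]$ for some $b$. Applying the same mixture to $\nu'$ gives the first inequality. For the second, we also keep the amount bought from $\delta_p$, reducing it by at most $\eta$ if the total quantity would exceed 1. This moves the outcome by at most $3\eta$ more. □

From now on we assume that the first two phases are regular. As long as all levels are at most $1+\sigma$, portfolios are supported on $[0,1]$. The distribution functions of $\nu_i$ and $\hat\nu_i$ differ by at most $\epsilon/9$, since each type has at most $M$ live tickets. Lemma 8 then gives

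$$|\hat G_i-G_i|\le\epsilon. \tag{5}$$

### 4.2 Properties of the Gap

LEMMA 9. *No level ever exceeds $1+\sigma$.*

PROOF. The number $1+\sigma$ is a multiple of $h$. Suppose that $p_i=1+\sigma$ and no level is higher. By (4) every live ticket of $i$ has $x>1$, so the restriction in a frugal portfolio has no effect. Hence $\int y\,d\nu_i\ge\mu_i|\nu_i|$.

The cheapest purchase from $\nu_i+\delta_{p_i}$ of a given quantity either comes from $\nu_i$ alone, or consists of all of $\nu_i$ and some extra mass at price $p_i>1$. In the second case, (1) shows that its value under $\underline\ell_i$ is at least $\ell_i(o(\nu_i))\ge V_i(\nu_i)$. So $G_i=0$, and by (5) the agent does not raise. □

Thus (5) holds throughout. The next lemma explains why an agent that wants to exhaust its budget can do so on its own tickets.

LEMMA 10. *Suppose that $G_i>0$. Let $c(q)$ be the least spend at which quantity $q$ can be purchased from $\nu_i$. Then there is a quantity $q^*$ with $\nu_i[0,p_i]\le q^*\le|\nu_i|$ and*

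$$\ell_i(q^*,c(q^*))=V_i(\nu_i).$$

PROOF. We drop the index $i$. Let $q^*$ minimize $\varphi(q)=\underline\ell(q,c(q))$ on $[0,|\nu|]$, so that $\varphi(q^*)=V(\nu)$. Define $c^+$ and $\varphi^+$ on $[0,1]$ in the same way from $\nu+\delta_p$.

The function $\varphi^+$ is convex, because $c^+$ is convex and $\underline\ell$ is convex and nondecreasing in $s$. It agrees with $\varphi$ on $[0,q_0]$, where $q_0=\nu[0,p]$. Since $G>0$, the minimum of $\varphi^+$ is below all of its values on that interval. By convexity, $\varphi^+$ is strictly decreasing on $[0,q_0]$, and hence $q^*\ge q_0$.

It remains to show that $\ell=\underline\ell$ at $(q^*,c(q^*))$. This is immediate for a frugal agent. For any other agent, suppose that $\underline\ell<\ell$ at this point. By (1), $c(q^*)<\mu q^*$. Since $c(0)=0$ and $c(|\nu|)\ge\mu|\nu|$, it follows that $0<q^*<|\nu|$.

Let $\psi(q)=\inf_{s\in\mathbb R}\ell(q,s)$. Wherever $\underline\ell(q,s)<\ell(q,s)$, convexity in $s$ gives $\underline\ell(q,s)=\psi(q)$. The strict inequality persists near $(q^*,c(q^*))$, so $\varphi=\psi$ near $q^*$. Thus $q^*$ is a local minimizer of the convex function $\psi$, and therefore a global one. But then

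$$V(\nu+\delta_p)\ge\min\psi=V(\nu),$$

which contradicts $G>0$. □

### 4.3 Convergence of the Rehearsal

The danger in an ascending second price market is that a low bidder moves late. It can then greatly increase the payments of an agent that stopped long before, leaving that agent with more tickets than it wants. We show that the cap prevents this.

LEMMA 11. *In each stage $r$:*

*(a) every raise is made from a level of at least $(r-2)\epsilon$;*

*(b) the last sweep contains no raise, and at the end of the stage each agent has $p_i=r\epsilon$ or $\hat G_i\le6\epsilon$;*

*(c) an agent that ends the stage at a level of at most $(r-1)\epsilon$ never raises again.*

PROOF. We use induction on $r$. Part (a) is trivial for $r=1$, and otherwise follows from (c) for stage $r-1$.

By (a), each agent raises at most $2\epsilon/h=2kM$ times in the stage. So one of its $2k^2M+1$ sweeps contains no raise. Every agent has a turn in that sweep and fails the test in line 9. The test is deterministic given the estimates, so nothing changes for the rest of the stage. This proves (b).

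For (c), suppose that some agent ends the stage at a level of at most $(r-1)\epsilon$. Divide $((r-1)\epsilon,r\epsilon]$ into $k$ intervals of length $\sigma$. There are only $k-1$ other agents, so some interval $(a,a+\sigma]$ contains no agent's level. Let $I$ be the set of agents with level at most $a$. They are below the cap, so by (b) each has $\hat G_i\le6\epsilon$.

If an agent outside $I$ targets $\theta$, then $z_\theta>a+\sigma$, and no member of $I$ holds a live ticket on $\theta$. Hence all live tickets of members of $I$ are on types targeted only by members of $I$. Raises by other agents change neither these tickets nor their prices, and so leave the estimated gaps in $I$ unchanged. No member of $I$ can therefore be the first in $I$ to raise again. □

LEMMA 12. *At the end of the rehearsal, every agent has $G_i\le7\epsilon$, and every agent that has raised has $G_i>0$.*

PROOF. The last cap is $1+\epsilon$, which exceeds every level by Lemma 9. The upper bound follows from Lemma 11(b) and (5).

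For the lower bound, consider the last raise of agent $i$, from $p-h$ to $p$ in stage $r$. Let $\nu^-$ and $\nu^+$ be its portfolios just before and just after the raise, and let $\nu$ be its final portfolio. By line 9 and (5),

$$V_i(\nu^-)-V_i(\nu^-+\delta_{p-h})>5\epsilon. \tag{6}$$

The raise gives the agent at most one new ticket per type. If it makes one of the agent's own tickets expire, the new ticket on that type has at least as large a measure. So $\nu^+\ge\nu^-$, and the added mass is at most $\epsilon$, at prices at most 1. Therefore

$$V_i(\nu^+)\ge V_i(\nu^-)-2\epsilon,\qquad V_i(\nu^++\delta_p)\le V_i(\nu^-+\delta_{p-h})+h. \tag{7}$$

Later raises by other agents only delete mass from the portfolio or move it to higher prices. Hence

$$V_i(\nu)\ge V_i(\nu^+). \tag{8}$$

Call $\theta\in S_i$ *disturbed* if another agent targeting it raises after the last raise of $i$. By Lemma 11(a), that agent's first such raise starts from a level of at least $(r-2)\epsilon\ge p-2\epsilon$. So $y_{i\theta}\ge p-2\epsilon$ already held when $i$ last raised. The part of $\nu^+$ coming from disturbed types thus lies at prices of at least $p-2\epsilon-\sigma$. The rest of $\nu^+$ is still present in $\nu$.

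Take an optimal purchase from $\nu^++\delta_p$, and replace its disturbed part by the same quantity from $\delta_p$. This is possible because the total quantity is at most 1. The result is a purchase from $\nu+\delta_p$, and so

$$V_i(\nu+\delta_p)\le V_i(\nu^++\delta_p)+2\epsilon+\sigma. \tag{9}$$

Combining (6)–(9) gives $G_i>\epsilon-h-\sigma\ge0$. □

### 4.4 Bounding the Regret

THEOREM 13. *Suppose that all losses are admissible, that $n\ge C_0k^3m\ln^2n$, and that all agents run Learn-Rehearse-Bid. With probability $1-O(1/n)$:*

*(a) every agent has $R_i=O(\Delta)$, and more strongly*

$$\ell_i(o_i(W_i))\le\min_J\underline\ell_i(o_i(J))+O(\Delta/n); \tag{10}$$

*(b) the strategies used after the first $n_0=O(\Delta)$ rounds are an approximate equilibrium: no agent can lower the expectation of $n\ell_i$ by more than $O(\Delta)$ by deviating in the remaining rounds, even if it knows all competing bids in advance.*

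*The implied constants are absolute.*

PROOF. Fix a regular history of the first two phases. By Lemma 11(b), each agent knows the final values $y_{i\theta}$, and hence knows which of its tickets are live.

*What the agent wins.* By (4), the holder of a live ticket outbids all other agents in the rounds that the ticket covers. It faces the price $\max\{X,y_{i\theta}-\sigma\}$ used to define its portfolio. If no live ticket covers a round, then $z_\theta<\sigma$ and all agents abstain.

Let $(q_i,s_i)$ be the expected quantity and spend of agent $i$ per round of the last phase, averaged over the $M$ residues. It equals $o(\nu_i)$ if $i$ is frugal, and $\mathbb E\,o(\nu_i|_{[0,B]})$ otherwise. We claim that

$$\ell_i(q_i,s_i)\le V_i(\nu_i)+\epsilon\le V_i(\nu_i+\delta_{p_i})+8\epsilon. \tag{11}$$

The second inequality is Lemma 12. For the first there are three cases.

1. If $i$ never raised, then $\nu_i=0$, and $\ell_i(0,0)=V_i(0)$ by (1).
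2. If $i$ raised and is frugal, then $\nu_i$ is supported on $[0,p_i]$. Lemmas 12 and 10 give $q^*=|\nu_i|$, so $\ell_i(o(\nu_i))=V_i(\nu_i)$.
3. If $i$ raised and is not frugal, take the point $(q^*,c(q^*))$ of Lemma 10. Since $q^*\ge\nu_i[0,p_i]$, it is a limit of expected outcomes of random bids that are at least $p_i$. Line 12 finds the best of all such random bids for $\hat\nu_i$. By Lemma 8, this choice loses at most $6\epsilon/9$ on $\nu_i$.

The first two phases have $O(\epsilon n)$ rounds, with prices at most 3, and the rounds of the last phase are independent. Also $M/n$ and $\sqrt{\ln n/n}$ are $O(\epsilon)$. By Hoeffding's inequality, with probability $1-O(n^{-2})$,

$$\|o_i(W_i)-(q_i,s_i)\|_1=O(\epsilon). \tag{12}$$

*What the agent could have won.* Call a round of the last phase *owned* if a live ticket $(\theta,x)$ of $i$ covers it and, in case $i$ is frugal, $X_j\le x$. Let $\tilde\nu$ put mass $1/n$ at $Y_{ij}$ for each owned round $j$.

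The mean of $\tilde\nu$ differs from $\nu_i$ by at most $(n_0+M)/n$ in total mass. Apply Hoeffding's inequality at $n$ evenly spaced quantiles of this mean, for both open and closed intervals, and use monotonicity in between. With probability $1-O(n^{-2})$, the distribution functions of $\tilde\nu$ and $\nu_i$ then differ by $O(\epsilon)$.

Every other targeted round of the last phase has $Y_{ij}\ge p_i-\sigma$:

- If another agent's ticket covers it, that agent bids more than $z_\theta-\sigma\ge p_i-\sigma$.
- If a ticket $(\theta,x)$ of $i$ covers it, then $X_j>x>p_i-\sigma$.
- If no live ticket covers it, then $p_i-\sigma<0$.

Given any set $J$, replace its rounds that are not owned by the same quantity from $\delta_{p_i}$. This gives a purchase from $\tilde\nu+\delta_{p_i}$ and increases the spend by at most $\sigma+2n_0/n$. By Lemma 8,

$$\underline\ell_i(o_i(J))\ge V_i(\tilde\nu+\delta_{p_i})-O(\epsilon)\ge V_i(\nu_i+\delta_{p_i})-O(\epsilon).$$

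Together with (11), (12) and a union bound over agents, this proves (10). Since $\underline\ell_i\le\ell_i$, it also bounds $R_i$.

*Equilibrium.* Since $R_i\le4n$, the expected regret given a regular history is $O(\Delta)$. Bids in the last phase do not react to anything observed in it. So a deviation by $i$ leaves all the $Y_{ij}$ unchanged and merely wins some other set $J$. Its gain is at most $R_i$. □

The equilibrium does not rely on agents withdrawing their losing bids. Each agent bids at least $p_i-\sigma$ on everything it targets, and by (11) it would gain almost nothing from unlimited supply at price $p_i$.

## 5. TARGET SUPPLY AND SPEND

We now return to the campaigns of [12]. Agent $i$ must win $d_i=f_in$ impressions and wants to spend $T_i=t_id_i$. We choose the unit of money so that outside bids lie in $[0,1/2]$. With this choice, the loss (2) gives priority to quantity.

Let $N_i$ and $C_i$ be the number of impressions won and the total spend. Let $\mathrm{MIN}_i$ be the sum of the $d_i$ smallest prices $Y_{ij}$ over targeted rounds, or of all of them if there are fewer.

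THEOREM 14. *Suppose that outside bids lie in $[0,1/2]$, that $t_i\le\mu_i$ for every agent, that $n\ge C_0k^3m\ln^2n$, and that supply suffices:*

$$\sum_{i\in I}f_i\le\sum_{\theta\in\bigcup_{i\in I}S_i}\pi_\theta\qquad\text{for every set } I \text{ of agents}. \tag{13}$$

*If all agents run Learn-Rehearse-Bid with the loss (2), then with probability $1-O(1/n)$, for every $i$,*

$$|N_i-d_i|=O(\Delta)\qquad\text{and}\qquad\big|C_i-\max\{T_i,\mathrm{MIN}_i\}\big|=O(\Delta).$$

PROOF. No agent is frugal, $t_i\le1/2$, and

$$\underline\ell_i(q,s)=(1-t_i)|q-f_i|+(s-t_iq)^+ .$$

*Levels.* We first show that every final level is at most $1/2+\epsilon$.

Consider an agent with $p_i\ge1/2$. Its portfolio is supported on $[0,p_i]$. Quantity beyond $f_i$ never lowers $\underline\ell_i$, because $t_i\le1-t_i$. So if $|\nu_i|\ge f_i$, extra supply at price $p_i$ is useless and $G_i=0$. By Lemma 12, we conclude that $|\nu_i|<f_i$.

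Suppose that some level exceeds $1/2+\epsilon$. As in Lemma 11, some interval $(a,a+\sigma]\subseteq(1/2,1/2+\epsilon]$ contains no level. Let $I$ be the nonempty set of agents above it. Each type targeted by $I$ has a record above $a+\sigma$. It therefore has $M$ live tickets, all at prices above $a$, and all held by members of $I$. The right side of (13) then equals $\sum_{i\in I}|\nu_i|<\sum_{i\in I}f_i$, a contradiction.

*Quantity.* The point $(q_i,s_i)$ is the outcome of a purchase from $\nu_i$. If $q_i<f_i$, add the quantity $f_i-q_i$ at price $p_i$. Comparing with (11) gives

$$(1-\max\{p_i,t_i\})(f_i-q_i)\le8\epsilon .$$

If $q_i>f_i$, scale the purchase by $f_i/q_i$, which gives $(1-t_i)(q_i-f_i)\le8\epsilon$. Both coefficients are at least $1/4$, so (12) yields $|N_i-d_i|=O(\Delta)$.

*Underspending.* Since $\underline\ell_i(q_i,s_i)\ge V_i(\nu_i)$, inequality (11) gives

$$(t_iq_i-s_i)^+=\ell_i(q_i,s_i)-\underline\ell_i(q_i,s_i)\le\epsilon .$$

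Hence $C_i\ge T_i-O(\Delta)$. Prices are at most 3, so also $C_i\ge\mathrm{MIN}_i-3(d_i-N_i)^+\ge\mathrm{MIN}_i-O(\Delta)$.

*Overspending.* Let $J$ be the set defining $\mathrm{MIN}_i$. Its size lies between $\min\{d_i,N_i\}$ and $d_i$. By (10),

$$C_i-t_iN_i\le(\mathrm{MIN}_i-T_i)^++O(\Delta),$$

so $C_i\le\max\{T_i,\mathrm{MIN}_i\}+O(\Delta)$. □

Condition (13) only asks that the quantity targets could be met if money were no object. No assumption is made that the budgets are adequate.

For budgeted agents, regret translates into the usual measures. Let $U_i=v_iN_i-C_i$ be the utility and $Z_i=(C_i-\beta_in)^+$ the overspend. Let $\mathrm{OPT}_i$ be the largest utility of a set of targeted rounds costing at most $\beta_in$.

COROLLARY 15. *In the setting of Theorem 13, let agent $i$ have the loss (3) with $0<\beta_i\le1$ and $K=1+1/\beta_i$. With probability $1-O(1/n)$, both $\mathrm{OPT}_i-U_i$ and $Z_i$ are at most $O(\Delta/\beta_i)$.*

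PROOF. Consider any set of rounds with utility $U$ and overspend $Z$. Scaling it by $\beta_in/(\beta_in+Z)$ gives a fractional set within the budget, with utility at least $U-Z/\beta_i$. The fractional knapsack optimum exceeds $\mathrm{OPT}_i$ by at most 1, so

$$U\le\mathrm{OPT}_i+1+Z/\beta_i. \tag{14}$$

By the definition of regret, $\mathrm{OPT}_i-U_i+KZ_i\le(K+1)R_i$. This bounds $\mathrm{OPT}_i-U_i$, and together with (14) it gives $Z_i\le(K+1)R_i+1$. □

Conversely, if $K\ge1/\beta_i$, then (14) gives $(K+1)R_i\le\mathrm{OPT}_i-U_i+KZ_i+1$. This applies to both agents of Theorem 5. There, with probability at least $1/5$, one of them loses utility or overspends by $\Omega(n^{2/3})$.

## 6. CONCLUSIONS

Campaigns that count all targeted impressions equally, and whose losses are admissible, can learn an approximate equilibrium in polynomially many rounds however their audiences overlap. Each needs only its own targets and the prices it pays. For budgeted agents with nearly uniform bids, competition raises the optimal regret from at most order $\sqrt n$ to order $n^{2/3}$. Partial observability and decentralization then cost at most a further logarithmic factor in $n$.

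Several questions remain. Our lower bound concerns budgeted agents, and we do not know whether $n^{2/3}$ is also necessary for the contracts of Theorem 14, or for bids that vary freely across types. We require each target price to be at most the mean outside bid of every targeted type. Without this, a campaign may need expensive inventory held by agents far above it, and the market no longer settles from the bottom up. Finally, all agents must follow the first two phases, in which they signal through high bids. The equilibrium property covers deviations after those phases, and it would be interesting to make the learning itself resistant to manipulation.
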